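\documentclass[11pt]{amsart}
\usepackage{a4,amsmath,amssymb,amsthm}

\def\e{{\varepsilon}}
\def\div{\mathrm{div}\,}
\def\tr{\mathrm{tr}\,}
\def\dist{\mathrm{dist}}
\def\R{\mathbb{R}}
\def\HH{\mathcal{H}}
\def\DD{\mathcal{D}}
\def\RR{\mathcal{R}}
\def\oI{\overline{I}}
\def\oXi{\overline{\Xi}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Generalized Optimal Controls in Coefficients]{Generalized Optimal Controls in Coefficients for Linear Elliptic Problems with Arbitrary Degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the optimal control of a weight $\rho\in BV(\Omega)$, $0\le\xi_1\le\rho\le\xi_2$, in a linear elliptic equation with mixed boundary conditions. Buttazzo and Kogut proved that weak optimal solutions exist when $\xi_1^{-1}$ and $\xi_2$ are integrable. We remove both assumptions. The states are allowed to crack, at an explicit surface cost, on the set where $\xi_1^{-1}$ is not locally integrable; if this set is empty, the problem is unchanged. For $\xi_1\equiv0$, in dimension at least two and under a strict feasibility condition on $\xi_2$, the resulting problem is the exact relaxation of the original one. An example with $\xi_1=|x_1|$ shows that cracks cannot be avoided.
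\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the existence of optimal weights for a degenerate elliptic equation when it is not known in advance where, or how fast, the weight may vanish. Two questions arise: in which class does an optimal pair exist, and does this class describe exactly the limits of minimizing sequences?

The state solves the boundary value problem
\begin{equation}\label{bvp}
\left\{
\begin{array}{ll}
-\div(\rho\nabla y)+y=f&\text{ in }\Omega,\\
y=0&\text{ on }\Gamma_D,\\
\rho\,\partial y/\partial\nu=0&\text{ on }\Gamma_N,
\end{array}\right.
\end{equation}
the control $\rho$ has prescribed mass and lies between two given functions $\xi_1\le\xi_2$, and the cost is
\begin{equation}\label{cost}
I(\rho,y)=\int_\Omega|y-y_d|^2\,dx+\int_\Omega\rho|\nabla y|^2\,dx+|D\rho|(\Omega).
\end{equation}
One may think of distributing a given amount of conducting material in $\Omega\subset\R^N$. The choice $\xi_1\equiv0$ leaves the designer free to insulate any region.

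Buttazzo and Kogut \cite[Theorem 4.6]{BK} proved that $I$ attains its minimum among weak solutions of \eqref{bvp} if $\xi_1^{-1}$ and $\xi_2$ are integrable. Kogut and Leugering then treated variational solutions \cite{KL1,KL2} and matrix-valued controls \cite{KL3}. As observed in the recent paper \cite{K}, the admissible classes in this literature typically retain the condition $\xi_1^{-1}\in L^1(\Omega)$, which fixes the possible zone of degeneracy beforehand. It is proposed there to take $\xi_1\equiv0$, and the state equation is studied for a fixed Lipschitz weight. Vanishing conductivities are also admitted in \cite{HMZ}, for an energy of compliance type which can be treated by convex duality.

We make no integrability assumption on the bounds. Let $Z\subset\overline\Omega$ be the set of points near which $\xi_1^{-1}$ is not integrable. On $Z$ we allow the state to jump and to detach from the Dirichlet datum. A jump costs twice the smaller trace of $\rho$ per unit area, and a detachment costs the trace of $\rho$. The integral identity defining weak solutions is kept. We prove the following.
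\begin{enumerate}
\item This generalized problem has a solution as soon as one admissible control exists (Theorem \ref{T:exist}). For $Z=\emptyset$ it is the problem of \cite{BK}. If $Z$ has zero $(N-1)$-dimensional measure, there is no surface term, and $I$ itself attains its minimum among weak solutions that are locally Sobolev outside $Z$.
\item Let $N\ge2$ and let $\xi_2$ satisfy the strict feasibility condition \eqref{slater}, for instance $\xi_2\equiv+\infty$. For $\xi_1\equiv0$ the generalized problem is the exact relaxation of the original one. For any other $\xi_1$ it is the limit of the original problems with a vanishing tolerance in the lower bound (Theorem \ref{T:relax}). We do not claim that this tolerance can be dropped for every $\xi_1$.
\item In the original class of solutions the hypothesis $\xi_1^{-1}\in L^1(\Omega)$ is sharp. For suitable data existence fails already when $\xi_1=|x_1|$, and every generalized optimal pair is then cracked (Theorem \ref{T:sharp}).
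\end{enumerate}

The second statement is the most delicate. The generalized problem contains no law relating the flux through a crack to the jump across it, so a crack may even supply energy. Such states are nevertheless limits of ordinary weak solutions, at no extra cost, because the Lavrentieff phenomenon can be produced along any crack. In general they are not limits of variational solutions (Remark \ref{R:gap}).

Several ingredients come from earlier work. That collapsing voids become cracks counted twice was shown, for energies without a state equation, by Braides, Chambolle and Solci \cite{BCS}; see also \cite{BB} for phase fields of bounded variation. Our compactness argument applies Ambrosio's $SBV$ theorem \cite{AFP} to the level sets of the weight, and detects jumps by composition with smooth functions, as in \cite{AM}. The weights in Section \ref{S:relax} are modelled on Zhikov's example \cite{Zh} and on its Cantor set variants \cite{FMM,BDS}. Their periodic arrangement is in the spirit of the Neumann sieve \cite{Mu}.

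\section{Notation and Preliminaries}

Let $\Omega\subset\R^N$, $N\ge1$, be a bounded open set with Lipschitz boundary, split into disjoint parts $\Gamma_D$ and $\Gamma_N$. We write $\HH$ for the Hausdorff measure $\HH^{N-1}$, $\tr$ for the trace on $\partial\Omega$, and $\|\cdot\|$ for the $L^2(\Omega)$ norm. Let
$$\DD=\{\varphi\in C_0^\infty(\R^N):\varphi=0\text{ on }\Gamma_D\},$$
and let $W^{1,1}(\Omega;\Gamma_D)$ be the closure of $\DD$ in $W^{1,1}(\Omega)$. Since $\DD$ depends only on the closure of $\Gamma_D$, we assume that $\Gamma_D$ is closed.

\begin{lemma}\label{L:trace}
A function $y\in W^{1,1}(\Omega)$ lies in $W^{1,1}(\Omega;\Gamma_D)$ if and only if $\tr y=0$ $\HH$-a.e. on $\Gamma_D$.
\end{lemma}

\begin{proof}
Necessity follows from the continuity of the trace. For sufficiency take $y_k\in C_0^\infty(\R^N)$ tending to $y$ in $W^{1,1}(\Omega)$, and $g_k\in C_0^\infty(\R^N\setminus\Gamma_D)$ tending to $\tr y$ in $L^1(\partial\Omega)$. Let $\theta_h$ be a smooth cut-off, equal to $1$ on $\partial\Omega$ and supported within distance $h$ of it, with $|\nabla\theta_h|\le C/h$. Then $y_k+\theta_h(g_k-y_k)\in\DD$, and
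$$\limsup_{h\to0}\|\theta_h(g_k-y_k)\|_{W^{1,1}(\Omega)}\le C\|g_k-y_k\|_{L^1(\partial\Omega)}.$$
The right-hand side tends to $0$ as $k\to\infty$.
\end{proof}

\textit{Weighted spaces.} Let $BV_+(\Omega)$ be the cone of nonnegative functions in $BV(\Omega)$. For $\rho\in BV_+(\Omega)$, let $W_\rho$ consist of those $y\in W^{1,1}(\Omega;\Gamma_D)$ for which
$$\|y\|_\rho^2=\int_\Omega(y^2+\rho|\nabla y|^2)\,dx<\infty.$$
We call $\rho$ a \emph{regular weight} if $\rho^{-1}\in L^1(\Omega)$. In that case $W_\rho$ is a Hilbert space, and $H_\rho$ denotes the closure of $\DD$ in it.

\medskip
\textit{Functions of bounded variation.} We use the standard theory in \cite[Chapters 2--4]{AFP}. For a set $E$ we denote by $\partial^*E$ its reduced boundary in $\Omega$, by $P(E)=\HH(\partial^*E)$ its perimeter in $\Omega$, and by $E^1$, $E^0$ its points of density $1$ and $0$. If $P(E)<\infty$, the sets $\partial^*E$, $E^1$, $E^0$ cover $\HH$-almost all of $\Omega$. The symbols $\nabla v$, $J_v$, $v^\pm$, $D^jv$ stand for the approximate gradient, the jump set, the one-sided values and the jump part of the derivative of $v$. Products and Lipschitz functions of bounded $SBV$ functions are in $SBV$ and have no new jumps, up to $\HH$-null sets. The variation of a maximum or a minimum is at most the sum of the variations.

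Every $r\in BV_+(\Omega)$ is extended by zero to an element of $BV(\R^N)$, and $r^\wedge\le r^\vee$ are the approximate lower and upper limits of the extension. Thus $r^\wedge=0$ and $r^\vee=\tr r$ $\HH$-a.e. on $\partial\Omega$. We need the following facts.
\begin{enumerate}
\item[(B1)] $|Dr|(\Omega)=\int_0^\infty P(\{r>t\})\,dt$.
\item[(B2)] $|Dr|(G)=\int_G(r^\vee-r^\wedge)\,d\HH$ for every countably rectifiable set $G$. For $\HH$-a.e. $x$, the mean of $r$ on $B_R(x)$ tends to $(r^\vee(x)+r^\wedge(x))/2$ as $R\to0$.
\item[(B3)] On almost every line of a given direction, $r$ has bounded variation, and at each point of the line its two one-sided limits are $r^\wedge$ and $r^\vee$, in some order. The variations in a Borel set $A$, integrated over the orthogonal hyperplane, give at most $|Dr|(A)$. An $SBV$ function $v$ is $SBV$ on almost every line; its jumps there are the points of $J_v$, and its derivative is the corresponding component of $\nabla v$. See \cite[Section 3.11]{AFP}.
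\item[(B4)] If $L$ is a bounded open set and $\int_{\partial L}(1+r^\vee)\,d\HH<\infty$, then by \cite[Theorem 3.84]{AFP}
$$|D(r\chi_{\Omega\setminus L})|(\Omega)\le|Dr|(\Omega\setminus L)+\int_{\partial L}r^\vee\,d\HH.$$
\end{enumerate}
By (B3), the function $x'\mapsto\sup_t r^\vee(x',t)$ is integrable on $\R^{N-1}$. So $r^\vee$ is integrable on every Lipschitz graph, and dominated convergence applies to its integrals over equi-Lipschitz graphs.

\begin{theorem}[Ambrosio; {\cite[Theorems 4.7 and 4.8]{AFP}}]\label{T:SBV}
Let $A$ be a bounded open set and let $v_k\in SBV(A)$ satisfy
$$\sup_k\big(\|v_k\|_{L^\infty(A)}+\|\nabla v_k\|_{L^2(A)}+\HH(J_{v_k})\big)<\infty.$$
Then a subsequence converges in $L^1(A)$ to some $v\in SBV(A)$. Along it, $\nabla v_k\rightharpoonup\nabla v$ in $L^2(A)^N$, $D^jv_k\to D^jv$ weakly$^*$, and $\HH(J_v\cap U)\le\liminf_k\HH(J_{v_k}\cap U)$ for every open $U\subset A$.
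\end{theorem}

\section{Setting of the Optimal Control Problem}

Let $f,y_d\in L^2(\Omega)$ and $m>0$, and let $0\le\xi_1\le\xi_2\le+\infty$ be measurable functions on $\Omega$. The admissible controls form the set
$$\RR_{ad}=\Big\{\rho\in BV(\Omega):\ \xi_1\le\rho\le\xi_2\text{ a.e.},\ \int_\Omega\rho\,dx=m\Big\}.$$
Following \cite{BK}, let $\Xi_W$ be the set of pairs $(\rho,y)$ with $\rho\in\RR_{ad}$, $y\in W_\rho$ and
\begin{equation}\label{weak}
\int_\Omega(\rho\nabla y\cdot\nabla\varphi+y\varphi)\,dx=\int_\Omega f\varphi\,dx\qquad\forall\varphi\in\DD.
\end{equation}
The \emph{original problem} is to minimize \eqref{cost} on $\Xi_W$. We enlarge it as follows.

\begin{definition}
For $\rho\in BV_+(\Omega)$, $y\in L^2(\Omega)$ and $t>0$, put $E_t=\{\rho>t\}$ and $v_t=\chi_{E_t}\arctan y$. We write $y\in S_\rho$ if $v_t\in SBV(\Omega)$ for a.e. $t>0$ and $\sqrt\rho\,\nabla y\in L^2(\Omega)^N$. Here $\nabla y$ is the approximate gradient, which equals $(1+y^2)\nabla v_t$ a.e. in $E_t$, and $\sqrt\rho\,\nabla y=0$ on $\{\rho=0\}$.
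\end{definition}

For $y\in S_\rho$ the \emph{crack} $\Sigma=\Sigma(\rho,y)$ consists of
\begin{itemize}
\item the approximate jump points of $\arctan y$ in $\Omega$ at which $\rho^\wedge>0$;
\item the points of $\Gamma_D$ at which $\rho^\vee>0$ and $\arctan y$ has a nonzero approximate limit from within $\Omega$.
\end{itemize}
We set
$$K(\rho,y)=2\int_{\Sigma\cap\Omega}\rho^\wedge\,d\HH+\int_{\Sigma\cap\Gamma_D}\rho^\vee\,d\HH,\qquad\oI(\rho,y)=I(\rho,y)+K(\rho,y).$$
If $y\in W_\rho$, then $y\in S_\rho$ and $K(\rho,y)=0$.

The surface terms can be computed level by level. If $P(E)<\infty$ and $v\in SBV(\Omega)\cap L^\infty(\Omega)$ vanishes outside $E$, let
$$\Phi(E,v)=P(E)+2\HH(J_v\cap E^1)+\HH(\Gamma_D\cap\{\tr v\ne0\}).$$
We have $J_{v_t}\cap E_t^1=\Sigma\cap E_t^1$ and $\{\rho^\wedge>t\}\subset E_t^1\subset\{\rho^\wedge\ge t\}$. Likewise, for a.e. $t$ and up to $\HH$-null sets, $\Gamma_D\cap\{\tr v_t\neq0\}$ lies between $\Sigma\cap\Gamma_D\cap\{\rho^\vee>t\}$ and $\Sigma\cap\Gamma_D\cap\{\rho^\vee\ge t\}$. Hence $\Sigma$ is countably rectifiable, and (B1) and Fubini's theorem give
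\begin{equation}\label{levels}
|D\rho|(\Omega)+K(\rho,y)=\int_0^\infty\Phi(E_t,v_t)\,dt.
\end{equation}

Cracks will be permitted only on the compact set
$$Z=\Big\{x\in\overline\Omega:\ \int_{\Omega\cap B_R(x)}\xi_1^{-1}=+\infty\ \text{ for all }R>0\Big\}.$$

\begin{definition}
The set $\oXi$ of generalized admissible pairs consists of all $(\rho,y)$ such that $\rho\in\RR_{ad}$, $y\in S_\rho$, $K(\rho,y)<\infty$, the identity \eqref{weak} holds, and
\begin{equation}\label{offZ}
\theta y\in W^{1,1}(\Omega;\Gamma_D)\qquad\forall\theta\in C_0^\infty(\R^N\setminus Z).
\end{equation}
A generalized optimal solution is a minimizer of $\oI$ on $\oXi$.
\end{definition}

Clearly $\Xi_W\subset\oXi$, and $\oI=I$ on $\Xi_W$. By \eqref{offZ}, $\HH(\Sigma\setminus Z)=0$ for every pair in $\oXi$.

\begin{remark}\label{R:cases}
If $\xi_1^{-1}\in L^1(\Omega)$, then $Z=\emptyset$ and $\oXi=\Xi_W$.

If $\HH(Z)=0$, then $K=0$ on $\oXi$. Moreover, the requirement $y\in S_\rho$ then follows from \eqref{offZ} and $\|y\|_\rho<\infty$. Indeed, for a.e. $t$ the function $v_t$ is locally $SBV$ in $\Omega\setminus Z$, with total variation at most $\int_{E_t}|\nabla y|\,dx+\frac\pi2P(E_t)<\infty$. Almost every line parallel to a coordinate axis misses $Z$, so $v_t\in SBV(\Omega)$.
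\end{remark}

\section{Existence of Generalized Optimal Solutions}

We say that $(\rho_k,y_k)$ \emph{$\tau$-converges} to $(\rho,y)$ if $\rho_k\to\rho$ in $L^1(\Omega)$ and $y_k\rightharpoonup y$ in $L^2(\Omega)$. We first treat a single level. Apart from the boundary term, the next lemma is a form of the lower bound in \cite{BCS}.

\begin{lemma}\label{L:level}
Let $v_k\in SBV(\Omega)$ vanish outside $E_k$, and let $\|v_k\|_{L^\infty}$, $\|\nabla v_k\|$ and $\Phi(E_k,v_k)$ be bounded. If $\chi_{E_k}\to\chi_E$ and $v_k\to v$ in $L^1(\Omega)$, then $\Phi(E,v)\le\liminf_k\Phi(E_k,v_k)$.
\end{lemma}

\begin{proof}
Since $\HH(J_{v_k})\le\Phi(E_k,v_k)$, Theorem \ref{T:SBV} applies to $v_k$. Pass to a subsequence realizing the lower limit, along which
$$\mu_k=\HH\lfloor\partial^*E_k+2\HH\lfloor(J_{v_k}\cap E_k^1)+\HH\lfloor(\Gamma_D\cap\{\tr v_k\ne0\})$$
converges weakly$^*$ in $\R^N$ to a measure $\mu$. We bound $\mu$ from below on three disjoint sets.

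First, $\mu\ge\HH\lfloor\partial^*E$ by the lower semicontinuity of the perimeter.

Next, for rational $p<q$, let $\psi:\R\to[-1,1]$ be smooth, equal to $-1$ on $(-\infty,p]$ and to $1$ on $[q,\infty)$. The functions $w_k=\psi(v_k)\chi_{E_k}$ jump by at most $1$ on $\partial^*E_k$ and by at most $2$ on $J_{v_k}\cap E_k^1$. Thus $|D^jw_k|\le\mu_k$, and Theorem \ref{T:SBV} gives $|D^j(\psi(v)\chi_E)|\le\mu$ in $\Omega$. So $\mu\ge2\HH$ on the part of $J_v\cap E^1$ where $[p,q]$ lies between $v^-$ and $v^+$. These countably many parts cover $J_v\cap E^1$.

Finally, extend $v_k$ and $v$ by zero to a ball containing $\overline\Omega$. The extensions satisfy $\HH\lfloor J_{v_k}\le\mu_k+\HH\lfloor\Gamma_N$, whence $\HH\lfloor J_v\le\mu+\HH\lfloor\Gamma_N$ by Theorem \ref{T:SBV}. Restricting to $\Gamma_D$, we get $\mu\ge\HH\lfloor(\Gamma_D\cap\{\tr v\ne0\})$.

Altogether $\Phi(E,v)\le\mu(\R^N)=\lim_k\mu_k(\R^N)$.
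\end{proof}

\begin{lemma}\label{L:compact}
Let $\rho_k\in BV_+(\Omega)$ and $y_k\in S_{\rho_k}$ satisfy \eqref{weak} and \eqref{offZ}, with $\int_\Omega\rho_k\,dx+\oI(\rho_k,y_k)$ bounded. Assume that, for every compact $F\subset\R^N\setminus Z$, we have $\rho_k\ge\xi_1/2$ a.e. in $\Omega\cap F$ for all large $k$. Then a subsequence $\tau$-converges to a pair $(\rho,y)$ with $\rho\in BV_+(\Omega)$ and $y\in S_\rho$, which satisfies \eqref{weak} and \eqref{offZ}. Along this subsequence,
\begin{gather}
|D\rho|(\Omega)+K(\rho,y)\le\liminf_k\big(|D\rho_k|(\Omega)+K(\rho_k,y_k)\big),\label{lsc1}\\
\oI(\rho,y)\le\liminf_k\oI(\rho_k,y_k).\label{lsc2}
\end{gather}
\end{lemma}

\begin{proof}
Along a subsequence, $\rho_k\to\rho\in BV_+(\Omega)$ in $L^1$ and a.e., while $y_k\rightharpoonup y$ and $V_k=\sqrt{\rho_k}\,\nabla y_k\rightharpoonup V$ in $L^2$. Let $E_t^k$, $v_t^k$ correspond to $(\rho_k,y_k)$ and $E_t$, $v_t$ to $(\rho,y)$. Put $\phi(t)=\liminf_k\Phi(E_t^k,v_t^k)$. By \eqref{levels} and Fatou's lemma, $\int_0^\infty\phi\,dt$ is at most the right-hand side of \eqref{lsc1}.

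For a.e. $t>0$ all the $v_t^k$ are in $SBV(\Omega)$, $\phi(t)<\infty$ and $|\{\rho=t\}|=0$. Fix such a $t$ and a subsequence realizing $\phi(t)$. Then $\chi_{E_t^k}\to\chi_{E_t}$ a.e., and
\begin{equation}\label{grad}
\nabla v_t^k=\chi_{E_t^k}\,\rho_k^{-1/2}(1+y_k^2)^{-1}V_k
\end{equation}
is bounded in $L^2$. By Theorem \ref{T:SBV}, a further subsequence of $v_t^k$ converges a.e. to some $v\in SBV(\Omega)$. Hence $y_k$ converges a.e. in $E_t$. Since $y_k$ is bounded in $L^2$, the pointwise limit is finite and equals the weak limit $y$. Thus $v=v_t$.

The factor multiplying $V_k$ in \eqref{grad} is bounded by $t^{-1/2}$ and converges a.e. Passing to the weak limit, we find $V=\sqrt\rho\,(1+y^2)\nabla v_t$ in $E_t$. Also $\Phi(E_t,v_t)\le\phi(t)$ by Lemma \ref{L:level}.

These conclusions hold for a.e. $t$ and do not involve the subsequences depending on $t$. Therefore $y\in S_\rho$, $V=\sqrt\rho\,\nabla y$ in $\{\rho>0\}$, and \eqref{lsc1} follows from \eqref{levels}. The weak lower semicontinuity of the $L^2$ norm then gives \eqref{lsc2}. Since $\sqrt{\rho_k}\to\sqrt\rho$ in $L^2$, the fluxes $\sqrt{\rho_k}\,V_k$ tend weakly in $L^1$ to $\sqrt\rho\,V=\rho\nabla y$. This proves \eqref{weak}.

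For \eqref{offZ} we localize the argument of \cite{BK}. If $\theta\in C_0^\infty(\R^N\setminus Z)$, then $\xi_1^{-1}$ is integrable on $\Omega\cap\operatorname{supp}\theta$. For measurable subsets $A$ of this set and large $k$,
$$\int_A|\nabla y_k|\,dx\le\|V_k\|\Big(2\int_A\xi_1^{-1}\,dx\Big)^{1/2}.$$
By the Dunford--Pettis theorem, $\theta y_k\rightharpoonup\theta y$ in $W^{1,1}(\Omega)$. The subspace $W^{1,1}(\Omega;\Gamma_D)$ is weakly closed, so it contains $\theta y$.
\end{proof}

\begin{theorem}\label{T:exist}
Let $N\ge1$ and $f,y_d\in L^2(\Omega)$. Let $0\le\xi_1\le\xi_2\le+\infty$ be any measurable functions such that $\RR_{ad}\ne\emptyset$. Then $\oXi\neq\emptyset$ and $\oI$ attains its minimum on $\oXi$. In particular:
\begin{enumerate}
\item[(i)] if $\xi_1^{-1}\in L^1(\Omega)$, then $I$ attains its minimum on $\Xi_W$;
\item[(ii)] if $\HH(Z)=0$, then $I$ attains its minimum among the pairs with $\rho\in\RR_{ad}$ and $\|y\|_\rho<\infty$ that satisfy \eqref{weak} and \eqref{offZ}.
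\end{enumerate}
\end{theorem}

\begin{proof}
Take $\rho\in\RR_{ad}$ and put $\rho_k=\rho+1/k$. The Riesz theorem gives a solution $y_k\in H_{\rho_k}$ of \eqref{weak} with $\|y_k\|_{\rho_k}\le\|f\|$. Lemma \ref{L:compact} produces a pair $(\rho,y)\in\oXi$, so $\oXi\ne\emptyset$.

Now apply Lemma \ref{L:compact} to a minimizing sequence in $\oXi$. The mass constraint and the pointwise bounds are preserved by $L^1$ convergence. The limit therefore belongs to $\oXi$, and it is optimal by \eqref{lsc2}. Assertions (i) and (ii) follow from Remark \ref{R:cases}.
\end{proof}

Assertion (i) contains \cite[Theorem 4.6]{BK}. Assertion (ii) covers every $\xi_1\in C(\overline\Omega)$ whose zero set is $\HH$-null, whatever the order of vanishing.

\section{Approximation by Weak Solutions}\label{S:relax}

In this section $N\ge2$, $\RR_{ad}\neq\emptyset$, and we assume that
\begin{equation}\label{slater}
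\text{there is a regular weight }\bar\rho\le\xi_2\text{ with }\int_\Omega\bar\rho\,dx>m.
\end{equation}
This holds if $\xi_2$ is a constant in $(m/|\Omega|,+\infty]$. Let $Z_\delta=\{x:\dist(x,Z)<\delta\}$.

\begin{definition}
For $0<\delta<1$, let $\Xi^\delta$ be the set of pairs $(\rho,y)$ such that $\rho\le\xi_2$ is a regular weight of mass $m$, $y\in W_\rho$ satisfies \eqref{weak}, and $\rho\ge(1-\delta)\xi_1$ a.e. outside a subset of $Z_\delta$ of measure at most $\delta$.
\end{definition}

If $\xi_1\equiv0$, then $\Xi^\delta$ is independent of $\delta$ and contained in $\Xi_W$.

We fix $(\rho,y)\in\oXi$ and approximate it by elements of $\Xi^\delta$. The weight and the state will be modified separately, and the equation will be restored at the end. Put $g=y-f$ and $V=\sqrt\rho\,\nabla y$. For $r\in BV_+(\Omega)$, let $F_r$ be the closed subspace of those $(g',V')\in L^2(\Omega)\times L^2(\Omega)^N$ for which
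$$\int_\Omega(\sqrt r\,V'\cdot\nabla\varphi+g'\varphi)\,dx=0\qquad\forall\varphi\in\DD.$$
It is the orthogonal complement of $\{(\varphi,\sqrt r\,\nabla\varphi):\varphi\in\DD\}$. Hence, for an arbitrary pair $(g',V')$,
\begin{equation}\label{dual}
\dist\big((g',V'),F_r\big)=\sup_{\varphi\in\DD,\ \|\varphi\|_r\le1}\int_\Omega(\sqrt r\,V'\cdot\nabla\varphi+g'\varphi)\,dx.
\end{equation}
We call $\Delta(r)=\dist((g,V),F_r)$ the \emph{defect} of $r$. By \eqref{weak}, $\Delta(\rho)=0$.

\begin{lemma}\label{L:defect}
Let $r_k,r\in BV_+(\Omega)$ and $r_k\to r$ in $L^1(\Omega)$.
\begin{enumerate}
\item[(a)] $\Delta(r)\le\liminf_k\Delta(r_k)$.
\item[(b)] If $r_k\ge cr$ for a fixed $c>0$, then $\limsup_k\Delta(r_k)\le\Delta(r)+\|V\chi_{\{r=0\}}\|$.
\item[(c)] If $0<c\le1$, then $\Delta(cr)\le c^{-1/2}\Delta(r)+(c^{-1/2}-1)\|V\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $\varphi$, both the integral in \eqref{dual} and $\|\varphi\|_r$ are continuous in $r\in L^1$. This gives (a). Let $(g',V')\in F_r$ be the point nearest to $(g,V)$. For (b), put $V_k'=\sqrt{r/r_k}\,V'$ where $r>0$ and $V_k'=0$ elsewhere. Then $(g',V_k')\in F_{r_k}$, and $V_k'\to V'\chi_{\{r>0\}}$ in $L^2$ by dominated convergence. For (c), use $(g',c^{-1/2}V')\in F_{cr}$.
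\end{proof}

The main step is the next lemma. It removes the material around almost every point of a piece of hyperplane, with an arbitrarily small increase of the defect. We write $x=(x',x_N)$.

\begin{lemma}\label{L:sieve}
Let $r\in BV_+(\Omega)$ and let $Q$ be an open cube with edges parallel to the axes. For a.e. $s$ such that $\{x_N=s\}$ meets $Q$, there are closed Lebesgue-null sets $C_k\subset\R^{N-1}$ with the following properties. The functions $d_k=\dist(\cdot,C_k)$ tend to $0$ uniformly, and for
\begin{equation}\label{lens}
L_k=\{x\in Q:|x_N-s|<d_k(x')\},\qquad r_k=r\chi_{\Omega\setminus L_k},
\end{equation}
we have
\begin{gather}
\limsup_k|Dr_k|(\Omega)\le|Dr|(\Omega)+3\int_{Q\cap\{x_N=s\}}r\,d\HH,\label{sieve1}\\
\limsup_k\Delta(r_k)\le\Delta(r).\label{sieve2}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: the hyperplane.} Let $(g',V')\in F_r$ be nearest to $(g,V)$. Fix finite Borel representatives, extended by zero, and put $\sigma=\sqrt r\,V'\in L^1(\R^N)^N$. Almost every $s$ has these two properties:
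\begin{itemize}
\item $(x',s)$ is a Lebesgue point of $r$ for a.e. $x'$; in particular $|Dr|(\{x_N=s\})=0$;
\item $s$ is a Lebesgue point of the map $t\mapsto\sigma_N(\cdot,t)\in L^1(\R^{N-1})$.
\end{itemize}
Fix such an $s$. Choose $\e_k\downarrow0$ so that $s\pm\e_k$ are Lebesgue points of the same map and $\sigma_N(\cdot,s\pm\e_k)\to\sigma_N(\cdot,s)$ in $L^1$. Let $\Pi_k=\{|x_N-s|<\e_k\}$. Testing the definition of $F_r$ with products $\varphi(x)\psi(x_N)$, we get
\begin{equation}\label{green}
\int_{\Pi_k}(\sigma\cdot\nabla\varphi+g'\varphi)\,dx=\Big[\int_{\R^{N-1}}(\sigma_N\varphi)(x',t)\,dx'\Big]_{t=s-\e_k}^{t=s+\e_k}\qquad\forall\varphi\in\DD.
\end{equation}

\emph{Step 2: the sets $C_k$ and a family of paths.} Let $\mathfrak C\subset\R$ be the $1$-periodic extension of the Cantor set $\{\sum_{j\ge1}a_j4^{-j}:a_j\in\{0,3\}\}$. Its natural periodic measure $\mu$ has mass $1$ per period, and $\mu(A)\le c_0|A|^{1/2}$ for intervals $A$ of length at most $1$. For $a\in(0,1)$ let $\mu_{k,a}$ be the measure on $\R^{N-1}$ which is the product of $A\mapsto\e_k\mu(A/\e_k-a)$ in the first variable and Lebesgue measure in the others. It is carried by
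$$C_{k,a}=\e_k(a+\mathfrak C)\times\R^{N-2},$$
and $\int_0^1\mu_{k,a}\,da$ is Lebesgue measure.

For $p\in\R^{N-1}$ and $\omega\in(0,1)$ consider the path
$$\gamma_{p,\omega}(t)=(p+|t|\omega e_1,\ s+t),\qquad|t|\le\e_k,$$
and the Borel function
$$O_k(p,\omega)=\operatorname*{ess\,sup}_{|t|<\e_k}\big|r(\gamma_{p,\omega}(t))-r(p+\e_k\omega e_1,s)\big|.$$
Applying (B3) to the two halves of the path, we obtain for each $\omega$
$$\int O_k(p,\omega)\,dp\le\sqrt2\,|Dr|(\Pi_k)+\int|r(p+\e_k\omega e_1,s)-r(p,s)|\,dp.$$
This tends to $0$ uniformly in $\omega$. By averaging over $a$ we can choose $a_k$ such that
\begin{equation}\label{osc}
\int O_k\,d\nu_k\to0,\qquad\text{where }d\nu_k=d\mu_{k,a_k}(p)\,d\omega.
\end{equation}
Set $C_k=C_{k,a_k}$, so that $d_k\le\e_k/4$. For $p\in C_k$ the path $\gamma_{p,\omega}$ avoids $L_k$, because $d_k(p+|t|\omega e_1)\le|t|$.

For $0<t\le\e_k$, the image of $\nu_k$ under $(p,\omega)\mapsto p+t\omega e_1$ is absolutely continuous. Its density at each point is $\e_k/t$ times the $\mu$-measure of an interval of length $t/\e_k$. Hence
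\begin{equation}\label{density}
\text{this density is at most }c_0(\e_k/t)^{1/2},\text{ and it equals }1\text{ for }t=\e_k.
\end{equation}

\emph{Step 3: proof of \eqref{sieve1}.} The boundary of $L_k$ lies in the two $1$-Lipschitz graphs $x_N=s\pm d_k(x')$ and in $\partial Q\cap\Pi_k$. The integral of $r^\vee$ over the last set tends to $0$. By (B3), $r^\vee(x',s\pm d_k(x'))\to r(x',s)$ for a.e. $x'$, with an integrable majorant. Now (B4) gives \eqref{sieve1}, since $2\sqrt2<3$.

\emph{Step 4: proof of \eqref{sieve2}.} It suffices to show that $\dist((g',V'),F_{r_k})\to0$. By \eqref{dual}, we must prove that $\ell_k(\varphi_k)\to0$ whenever $\varphi_k\in\DD$ and $\|\varphi_k\|_{r_k}\le1$, where
$$\ell_k(\varphi)=\int_{\Omega\setminus L_k}\sigma\cdot\nabla\varphi\,dx+\int_\Omega g'\varphi\,dx=-\int_{L_k}\sigma\cdot\nabla\varphi\,dx.$$

Let $T$ be smooth and bounded, with $0\le T'\le1$ and $T(u)=u$ for $|u|\le M$. Both $T(\varphi_k)$ and $\varphi_k-T(\varphi_k)$ lie in $\DD$ and have $r_k$-norm at most $1$. In $\Omega$ the second function and its gradient vanish outside a set of measure at most $M^{-2}$. By the Cauchy--Schwarz inequality, $\ell_k(\varphi_k-T(\varphi_k))\to0$ as $M\to\infty$, uniformly in $k$. So we may assume that the $\varphi_k$ are uniformly bounded.

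The integrals of $\sigma\cdot\nabla\varphi_k$ over $\Pi_k\setminus L_k$ and of $g'\varphi_k$ over $\Pi_k$ are bounded by $\|V'\chi_{\Pi_k}\|$ and $\|g'\chi_{\Pi_k}\|$, which tend to $0$. Thus \eqref{green} yields
\begin{equation}\label{ell}
\ell_k(\varphi_k)=-\int\sigma_N(x',s)\,j_k(x')\,dx'+o(1),
\end{equation}
where $j_k(x')=\varphi_k(x',s+\e_k)-\varphi_k(x',s-\e_k)$. To estimate $j_k$, put
$$Y_k(p,\omega)=\int_{-\e_k}^{\e_k}\big(r|\nabla\varphi_k|^2\big)(\gamma_{p,\omega}(t))\,(|t|/\e_k)^{1/2}\,dt.$$
Since the paths avoid $L_k$, \eqref{density} gives $\int Y_k\,d\nu_k\le c_0\|\varphi_k\|_{r_k}^2\le c_0$.

Let $\eta>0$ and $x'=p+\e_k\omega e_1$. If $r(x',s)>2\eta$ and $O_k(p,\omega)\le\eta$, then $r\ge\eta$ a.e. on $\gamma_{p,\omega}$. This path joins the points $(x',s\pm\e_k)$, so
$$|j_k(x')|^2\le\frac2\eta\,Y_k(p,\omega)\int_{-\e_k}^{\e_k}(\e_k/|t|)^{1/2}\,dt=\frac{8\e_k}\eta\,Y_k(p,\omega).$$
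By \eqref{density} with $t=\e_k$, Chebyshev's inequality and \eqref{osc},
$$\big|\{x':r(x',s)>2\eta,\ |j_k(x')|>\eta\}\big|\le\frac1\eta\int O_k\,d\nu_k+\frac{8c_0\e_k}{\eta^3}\longrightarrow0.$$
Here $\eta$ is arbitrary, the $j_k$ are uniformly bounded, and the integrable function $\sigma_N(\cdot,s)$ vanishes where $r(\cdot,s)=0$. Hence the integral in \eqref{ell} tends to $0$.
\end{proof}

For $z\in SBV(\Omega)\cap L^\infty(\Omega)$ put $\Sigma_z=J_z\cup(\Gamma_D\cap\{\tr z\ne0\})$. If $\sqrt r\,\nabla z\in L^2$, then $z\in S_r$, and $K(r,z)$ can be computed with $\Sigma_z$ in place of $\Sigma(r,z)$. We now reduce to a regular weight and a crack of finite measure.

\begin{lemma}\label{L:reduce}
Given $\e,\delta>0$, there are a regular weight $r$ and a function $z\in SBV(\Omega)\cap L^\infty(\Omega)$ such that $\HH(\Sigma_z)<\infty$, $\HH(\Sigma_z\setminus Z_\delta)=0$, and
\begin{gather*}
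\rho\le r\le\xi_2,\qquad m<\int_\Omega r\,dx<m+\e,\\
\|z-y\|+\|\sqrt r\,\nabla z-V\|+\Delta(r)<\e,\\
|Dr|(\Omega)+K(r,z)<|D\rho|(\Omega)+K(\rho,y)+\e.
\end{gather*}
\end{lemma}

\begin{proof}
Let $U$ be a finite, possibly empty, union of open balls with $Z\subset U$ and $\overline U\subset Z_\delta$. Let $y_M$ be the truncation of $y$ at the levels $\pm M$. Fix $M$ and $q\in C_0^\infty(\Omega)$ so that
$$\|y_M-y\|+\|q-y\|+\|V\chi_{\{|y|\ge M\}}\|<\e/2.$$
By (B1) there is a sequence of levels $t\downarrow0$, $t<1$, with $v_t\in SBV(\Omega)$ and $tP(E_t)\to0$. For these levels put
$$A_t=(\Omega\cap U)\setminus E_t,\qquad r_t=\max\{\rho,\ t\chi_U\min\{\bar\rho,1\}\},\qquad z=y_M\chi_{\Omega\setminus A_t}+q\chi_{A_t}.$$
Then $\rho\le r_t\le\xi_2$, with $r_t=\rho$ outside $A_t$ and $r_t\le t$ in $A_t$. The weight $r_t$ is regular, because $\xi_1^{-1}$ is integrable on $\Omega\setminus U$. Also $|Dr_t|(\Omega)\le|D\rho|(\Omega)+O(t)$, and $\Delta(r_t)\to0$ by Lemma \ref{L:defect}(b).

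The set $A_t$ has finite perimeter. In $\Omega\cap U$ the function $y_M\chi_{E_t}$ is a Lipschitz function of $v_t$. Away from $Z$, the function $y_M$ is of class $W^{1,1}$ up to the boundary and has zero trace on $\Gamma_D$. A partition of unity shows that $z\in SBV(\Omega)$. With $\Sigma=\Sigma(\rho,y)$, the same description gives, up to an $\HH$-null set,
$$\Sigma_z\subset\partial^*A_t\cup\big(\Sigma\cap\Omega\cap\{\rho^\wedge\ge t\}\big)\cup\big(\Sigma\cap\Gamma_D\cap\{\rho^\vee\ge t\}\big).$$
These three sets have finite measure and lie in $\overline U$, up to null sets. On the first $r_t^\wedge\le t$, on the second $r_t^\wedge=\rho^\wedge$, and on the third $r_t^\vee=\rho^\vee$. Hence
$$K(r_t,z)\le K(\rho,y)+2t\big(P(E_t)+\HH(\partial U)\big).$$
Moreover,
$$\|\sqrt{r_t}\,\nabla z-V\|\le\|V\chi_{\{|y|\ge M\}}\|+\|V\chi_{\{0<\rho\le t\}}\|+\sqrt t\,\|\nabla q\|.$$
So for small $t$ the pair $(r_t,z)$ has all the required properties, except that the mass of $r_t$ may equal $m$.

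In that case $\bar\rho>r_t$ on a set of positive measure, and we take
$$r=r_t+s\min\{r_t,\max\{\bar\rho-r_t,0\}\},\qquad 0<s<1.$$
This weight has mass greater than $m$, satisfies $r_t\le r\le\min\{(1+s)r_t,\xi_2\}$, and tends to $r_t$ in the $BV$ norm as $s\to0$. The other strict inequalities persist for small $s$.
\end{proof}

Next we remove the crack. Its cost reappears in the variation of the weight.

\begin{lemma}\label{L:remove}
Let $r$ and $z$ be as in Lemma \ref{L:reduce}, and let $\eta>0$. There are a regular weight $\hat r\le r$, equal to $r$ outside a subset of $Z_\delta$ of measure less than $\eta$, and a function $w\in W_{\hat r}$, such that
\begin{gather*}
\|w-z\|+\|\sqrt{\hat r}\,\nabla w-\sqrt r\,\nabla z\|\le C\eta,\qquad\Delta(\hat r)\le\Delta(r)+C\eta,\\
|D\hat r|(\Omega)\le|Dr|(\Omega)+K(r,z)+C\eta.
\end{gather*}
Here and in the proof $C$ depends only on $N$.
\end{lemma}

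\begin{proof}
If $\HH(\Sigma_z)=0$, take $\hat r=r$ and $w=z$. Otherwise write $\Sigma=\Sigma_z\cap Z_\delta$. Since $K(r,z)<\infty$, (B2) gives $\int_\Sigma r^\vee\,d\HH<\infty$. Fix $\eta_0\in(0,\eta)$ such that
\begin{equation}\label{small}
\big\|\big(|z|+\sqrt r\,|\nabla z|+|V|\big)\chi_A\big\|<\eta\qquad\text{whenever }|A|<\eta_0.
\end{equation}

\emph{Step 1: lowering the weight along the crack.} Choose finitely many disjoint compact sets $\Sigma_j\subset\Sigma$ with $\int_{\Sigma\setminus\bigcup\Sigma_j}r^\vee\,d\HH<\eta$, each contained in a Lipschitz graph $x_N=\psi_j(x')$ in its own orthonormal coordinates. Cover the projection of $\Sigma_j$ by a finite union $U_j$ of open cubes of $\R^{N-1}$. Let $G_j$ be the graph over $U_j$, and $G=\bigcup G_j$. If the covers are tight enough, the $\overline{G_j}$ are disjoint subsets of $Z_\delta$ and $\int_{G\setminus\bigcup\Sigma_j}r^\vee\,d\HH<\eta$. Put
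$$\Lambda_h=\bigcup_j\{x'\in U_j,\ |x_N-\psi_j(x')|<h\}.$$
As $h\to0$, the integral of $r^\vee$ over the lateral faces of these slabs tends to $0$. By (B3), its integral over the upper and lower faces tends to $\int_G(r^\vee+r^\wedge)\,d\HH$. By (B4) and (B2),
\begin{align*}
\limsup_{h\to0}|D(r\chi_{\Omega\setminus\Lambda_h})|(\Omega)
&\le|Dr|(\Omega)-\int_{G\cap\Omega}(r^\vee-r^\wedge)\,d\HH+\int_G(r^\vee+r^\wedge)\,d\HH\\
&\le|Dr|(\Omega)+K(r,z)+2\eta.
\end{align*}
Fix $\vartheta\in(0,1)$ with $\vartheta\int_\Sigma r^\vee\,d\HH<\eta$, and consider the regular weight
$$r_0=\vartheta r+(1-\vartheta)r\chi_{\Omega\setminus\Lambda_h}.$$
It equals $\vartheta r$ near each $\Sigma_j$. Using Lemma \ref{L:defect}(b), fix $h$ so small that $\Lambda_h\subset Z_\delta$, $|\Lambda_h|<\eta_0/2$, and
$$|Dr_0|(\Omega)\le|Dr|(\Omega)+K(r,z)+3\eta,\qquad\Delta(r_0)\le\Delta(r)+\eta,\qquad\int_\Sigma r_0^\vee\,d\HH<2\eta.$$

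\emph{Step 2: covering the crack.} Take $\alpha>0$ such that the measure $\lambda=(r_0^\vee+\alpha)\HH\lfloor\Sigma$ has mass less than $3\eta$. Since $\Sigma$ is rectifiable, the $(N-1)$-dimensional density of $\lambda$ equals $r_0^\vee+\alpha$ at $\HH$-a.e. point of $\Sigma$. With (B2), this shows that for $\HH$-a.e. $x\in\Sigma$ and all small $R$,
$$\alpha R^{N-1}+\frac1R\int_{x+(-3R,3R)^N}r_0\le C\lambda\big(\overline B_R(x)\big).$$
The Vitali--Besicovitch theorem gives at most countably many disjoint closed balls $\overline B_{R_i}(x_i)$ of this kind which cover $\HH$-almost all of $\Sigma$. For $Q_i=x_i+(-3R_i,3R_i)^N$ we obtain
\begin{equation}\label{cover}
\sum_i\Big(\alpha R_i^{N-1}+\frac1{R_i}\int_{Q_i}r_0\,dx\Big)\le C\eta.
\end{equation}
We may require that $Q_i\subset Z_\delta$ and that $\sup_iR_i\le1$ be as small as we please. By \eqref{cover} we can thus arrange $|\bigcup Q_i|<\eta_0/2$.

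\emph{Step 3: enclosing the balls.} Enumerate by $l=1,2,\dots$ the pairs $(i,e)$ with $e\in\{\pm e_1,\dots,\pm e_N\}$. Suppose $r_{l-1}\le r_0$ is constructed. Apply Lemma \ref{L:sieve} to $r_{l-1}$ and $Q_i$, with normal direction $e$ and a hyperplane $\{n_l=0\}$, where
$$n_l(x)=(x-x_i)\cdot e-s_l,\qquad \tfrac32R_i<s_l<\tfrac52R_i.$$
By Fubini's theorem we can choose $s_l$ so that the integral of $r_{l-1}$ over $Q_i\cap\{n_l=0\}$ is at most $R_i^{-1}\int_{Q_i}r_0\,dx$. We obtain a set $L^l=\{x\in Q_i:|n_l|<d_l\}$ of the form \eqref{lens}, with $d_l\le R_i/4$, such that $r_l=r_{l-1}\chi_{\Omega\setminus L^l}$ satisfies
\begin{gather*}
\Delta(r_l)\le\Delta(r_{l-1})+2^{-l}\eta,\\
|Dr_l|(\Omega)\le|Dr_{l-1}|(\Omega)+\frac3{R_i}\int_{Q_i}r_0\,dx+2^{-l}\eta.
\end{gather*}
Let $L=\bigcup L^l$ and $r_\infty=r_0\chi_{\Omega\setminus L}$. By \eqref{cover}, the lower semicontinuity of the variation and Lemma \ref{L:defect}(a),
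\begin{equation}\label{rinf}
|Dr_\infty|(\Omega)\le|Dr_0|(\Omega)+C\eta,\qquad\Delta(r_\infty)\le\Delta(r_0)+\eta.
\end{equation}

\emph{Step 4: the new state.} Let $b_l=d_l$ in $L^l$ and $b_l=1$ elsewhere, and put $b=\inf_lb_l$. We have
$$\int_{L^l}d_l^{-1}\,dx=2(6R_i)^{N-1},\qquad|Db_l|(\Omega)\le|L^l|+\HH(\partial L^l)\le CR_i^{N-1}.$$
Since $\sum R_i^{N-1}<\infty$ and $b^{-1}\le1+\sum_l\chi_{L^l}/d_l$, the function $b$ is a regular weight.

Let $\zeta^l$ equal $0$ where $n_l<-d_l$, $1$ where $n_l>d_l$, and $\frac12+n_l/(2d_l)$ in between. It is locally Lipschitz outside the closed $\HH$-null set $\{n_l=d_l=0\}$, and
$$|\nabla\zeta^l|\le\chi_{\{|n_l|<d_l\}}/d_l\in L^1_{loc}(\R^N).$$
Almost every line parallel to an axis misses that null set, so $\zeta^l\in W^{1,1}_{loc}(\R^N)$.

Let $\zeta_i$ be the maximum of the $2N$ functions $\zeta^l$ attached to $Q_i$. It vanishes near $\overline B_{R_i}(x_i)$, equals $1$ outside $Q_i$, and satisfies $|\nabla\zeta_i|\le\chi_L/b$. The same integrable bound holds for the gradients of finite minima of the $\zeta_i$. Hence
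$$\zeta=\inf_i\zeta_i\in W^{1,1}(\Omega),\qquad0\le\zeta\le1,\qquad|\nabla\zeta|\le\chi_L/b.$$
The function $w=\zeta z\in SBV(\Omega)$ vanishes near $\HH$-a.e. point of $\Sigma_z$. So $\HH(J_w)=0$ and $\tr w=0$ $\HH$-a.e. on $\Gamma_D$. By Lemma \ref{L:trace}, $w\in W^{1,1}(\Omega;\Gamma_D)$.

\emph{Step 5: the new weight.} For $0<\kappa<1$ put
$$\hat r=\max\{r_\infty,\ \kappa\min\{r_0,b\}\}.$$
This is a regular weight, with $\hat r\le r$ in $\Omega$ and $\hat r\le\kappa b$ in $L$. Outside $A=\Lambda_h\cup\bigcup Q_i$ we have $\hat r=r$ and $\zeta=1$. Moreover $A\subset Z_\delta$ and $|A|<\eta_0$. Consequently $|w-z|\le|z|\chi_A$ and
$$|\sqrt{\hat r}\,\nabla w-\sqrt r\,\nabla z|\le\chi_A\sqrt r\,|\nabla z|+\|z\|_{L^\infty}\sqrt{\kappa/b}.$$
In particular $w\in W_{\hat r}$. Also $|D\hat r|(\Omega)\le|Dr_\infty|(\Omega)+O(\kappa)$, and Lemma \ref{L:defect}(b) gives
$$\limsup_{\kappa\to0}\Delta(\hat r)\le\Delta(r_\infty)+\|V\chi_L\|.$$
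By \eqref{small}, Step 1 and \eqref{rinf}, all the assertions hold for small $\kappa$.
\end{proof}

\begin{theorem}\label{T:relax}
Let $N\ge2$ and $\RR_{ad}\ne\emptyset$, and assume \eqref{slater}. For every $(\rho,y)\in\oXi$ and every sequence $\delta_k\to0$ in $(0,1)$ there are pairs $(\rho_k,y_k)\in\Xi^{\delta_k}$ such that
\begin{gather*}
\rho_k\to\rho\ \text{ in }L^1,\qquad y_k\to y\ \text{ and }\ \sqrt{\rho_k}\,\nabla y_k\to\sqrt\rho\,\nabla y\ \text{ in }L^2,\\
I(\rho_k,y_k)\to\oI(\rho,y).
\end{gather*}
Conversely, every sequence $(\rho_k,y_k)\in\Xi^{\delta_k}$ of bounded cost has a subsequence $\tau$-converging to a pair $(\rho,y)\in\oXi$, with $\oI(\rho,y)\le\liminf_kI(\rho_k,y_k)$. Consequently
$$\min_{\oXi}\oI=\lim_{\delta\to0}\,\inf_{\Xi^\delta}I.$$
If $\xi_1\equiv0$, then $\min_{\oXi}\oI=\inf_{\Xi_W}I$, and the generalized optimal solutions are exactly the $\tau$-limits of minimizing sequences of the original problem.
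\end{theorem}

\begin{proof}
The converse part follows from Lemma \ref{L:compact}, applied to a subsequence realizing the lower limit. The bound $\rho\ge\xi_1$ holds in the limit because the exceptional sets have vanishing measure.

For the direct part take $\e_k=m\delta_k$. Let $(r_k,z_k)$ be given by Lemma \ref{L:reduce} with the parameters $\e_k,\delta_k$. Apply Lemma \ref{L:remove} with $\eta_k\le\delta_k$ so small that the resulting pair $(\hat r_k,w_k)$ still satisfies $\int_\Omega\hat r_k\,dx>m$. Put
$$c_k=m\Big/\int_\Omega\hat r_k\,dx\in(1-\delta_k,1),\qquad\rho_k=c_k\hat r_k.$$
Then $\rho_k$ meets the requirements on the weight in the definition of $\Xi^{\delta_k}$. Both $\rho$ and $\rho_k$ lie below $r_k$ and have mass $m$, so $\|\rho_k-\rho\|_{L^1}\le2\e_k$. By the two lemmas and Lemma \ref{L:defect}(c),
\begin{gather*}
\beta_k:=\Delta(\rho_k)+\|w_k-y\|+\|\sqrt{\rho_k}\,\nabla w_k-V\|\to0,\\
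\limsup_k|D\rho_k|(\Omega)\le|D\rho|(\Omega)+K(\rho,y).
\end{gather*}
By \eqref{dual},
$$\Big|\int_\Omega\big(\rho_k\nabla w_k\cdot\nabla\varphi+(w_k-f)\varphi\big)\,dx\Big|\le\beta_k\|\varphi\|_{\rho_k}\qquad\forall\varphi\in\DD.$$
Let $u_k\in H_{\rho_k}$ represent this functional, so that $\|u_k\|_{\rho_k}\le\beta_k$. Then $y_k=w_k-u_k\in W_{\rho_k}$ solves \eqref{weak}. The pairs $(\rho_k,y_k)\in\Xi^{\delta_k}$ converge as stated, and $\limsup_kI(\rho_k,y_k)\le\oI(\rho,y)$. The converse part supplies the opposite inequality.

The formula for the minimum follows from the two parts. If $\xi_1\equiv0$, then $\Xi^\delta\subset\Xi_W\subset\oXi$, and the last assertion follows from the direct part and Lemma \ref{L:compact}.
\end{proof}

\section{Non-Existence of Weak Optimal Solutions}

In this section
$$\Omega=(-1,1)\times(0,1)^{N-1},\qquad\Gamma_D=\partial\Omega\cap\{x_1=-1\},\qquad m=2,\qquad\xi_2\equiv\tfrac32.$$

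\begin{theorem}\label{T:sharp}
Let $N\ge1$, and let $\xi:(0,1)\to[0,1]$ be any nondecreasing function with $\int_0^1\xi^{-1}\,dt=+\infty$, where $\xi^{-1}=1/\xi$. Take $\xi_1(x)=\xi(|x_1|)$ and $f=y_d=6\chi_{\{x_1>0\}}$. Then
$$\inf_{\Xi_W}I=\min_{\oXi}\oI=2,$$
and every generalized optimal solution satisfies $y=y_d$ and $K(\rho,y)\ge1$. In particular, the original problem has no solution.
\end{theorem}

\begin{proof}
\emph{Upper bound.} For $0<\e<1/3$ let $\rho_\e=\max\{\xi_1,\kappa\}$ where $|x_1|<\e$. Choose $\kappa\in(0,1)$ so small that $R=\int_{-\e}^\e\rho_\e^{-1}\,dx_1\ge1/\e$. Elsewhere let $\rho_\e$ be the constant $c_\e\in[1,(1-\e)^{-1}]$ which gives mass $2$. Then $\rho_\e\in\RR_{ad}$ and $|D\rho_\e|(\Omega)\le2c_\e$.

Since $f=y_d$, the solution $y_\e\in H_{\rho_\e}$ of \eqref{weak} minimizes the sum of the first two terms of $I$. Compare it with the function equal to $6R^{-1}\int_{-\e}^{x_1}\rho_\e^{-1}$ for $|x_1|<\e$ and to $y_d$ elsewhere. This gives $I(\rho_\e,y_\e)\le72\e+36/R+2c_\e$, which tends to $2$.

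\emph{Lower bound.} Let $(\rho,y)\in\oXi$. On a line parallel to $e_1$, parametrized by $x_1\in(-1,1)$, let $r$ and $u$ be the restrictions of $\rho$ and $y$. Put
$$B=\int_{-1}^1\big(|u-y_d|^2+r|u'|^2\big)\,dx_1,\qquad S=|Dr|(-1,1)+2\sum\rho^\wedge,$$
where $u'$ is the first component of $\nabla y$ and the sum runs over the points of $\Sigma(\rho,y)$ on the line. By (B3) and the area formula, $\oI(\rho,y)$ is at least the integral of $B+S$ over all the lines. The following holds on almost every line.

Let $\tilde r=0$ at the points of $\Sigma(\rho,y)$ and $\tilde r=\rho^\wedge$ elsewhere, and put
$$h=\inf_{|t|<1}\big(\tilde r(t)+|t|\big)\le\tfrac32.$$
Given $t$, let $a_-$ and $a_+$ be the essential suprema of $r$ on $(-1,t)$ and $(t,1)$. Then $|Dr|(-1,1)\ge a_-+a_+-2\rho^\wedge(t)$, so
\begin{equation}\label{line}
S\ge a_-+a_+-2\tilde r(t),\qquad\int_{-1}^1r\le a_-+a_++\tfrac32|t|.
\end{equation}
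Optimizing in $t$ gives $S\ge\int_{-1}^1r-2h$.

Suppose $h>0$. On $(-h/2,h/2)$ there is no crack point and $\rho^\wedge>h/2$. Apply (B3) to the functions $v_t$ along a fixed sequence of levels tending to $0$. It follows that $\arctan u$ is absolutely continuous on this interval. Since $u'$ is square integrable there, $u\in H^1(-h/2,h/2)$. For $0<t<h/2$ we thus have
$$36\le3\Big(|u(t)-6|^2+|u(-t)|^2+h\int_{-h/2}^{h/2}|u'|^2\Big).$$
Integration in $t$ gives $18h\le3\max\{1,h\}B\le\frac92B$. So $B\ge4h$, which is also true if $h=0$.

Therefore $B+S\ge\int_{-1}^1r+B/2$. Integrating over the lines, we get
$$\oI(\rho,y)\ge2+\tfrac12\|y-y_d\|^2.$$
Hence both infima equal $2$, and every minimizer has $y=y_d$.

For a minimizer, $S=\int_{-1}^1r$ and $\tilde r(0)=0$ on almost every line. So equality holds in \eqref{line} with $t=0$, which forces $r=a_\pm$ on the two halves of the line. Then $\rho^\wedge(0)=\min\{a_-,a_+\}\ge\int_{-1}^1r-\frac32$. Integration gives $K(\rho,y)\ge2(2-\frac32)=1$.
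\end{proof}

The theorem applies to $\xi_1\equiv0$. It also applies to $\xi_1=|x_1|$, for which $\xi_1^{-1}$ lies in weak $L^1$ and in every $L^p$ with $p<1$.

\begin{remark}\label{R:gap}
Theorem \ref{T:relax} needs both non-variational weak solutions and the restriction $N\ge2$. Take $\xi_1\equiv0$, $f=0$, and
$$y_*=\frac{\sinh(1+x_1)}{\cosh1}\quad\text{for }x_1<0,\qquad y_*=-\frac{\cosh(1-x_1)}{\sinh1}\quad\text{for }x_1>0.$$
Both one-sided derivatives at $x_1=0$ equal $1$, so $(1,y_*)\in\oXi$. For $y_d=\Lambda y_*$ we have $\oI(1,y_*)=\|y_d\|^2-2\Lambda\|y_*\|^2+\mathrm{const}$, which is less than $\|y_d\|^2$ for large $\Lambda$.

On the other hand, a weak solution satisfying the energy equality $\|y\|_\rho^2=\int_\Omega fy\,dx$ vanishes, and so costs at least $\|y_d\|^2$. All variational solutions in the sense of \cite{BK} satisfy this equality. For $N\ge2$, Theorem \ref{T:relax} therefore shows that the infimum of $I$ over weak solutions is strictly smaller than its infimum over variational solutions.

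For $N=1$, every pair in $\Xi_W$ has $\rho y'\in H^1(-1,1)$, and integration by parts gives the energy equality. Hence $\min_{\oXi}\oI<\inf_{\Xi_W}I$ for these data.
\end{remark}

\end{document}
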